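# Coercivity after Renorming and Degree One for a Class of Variational-Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual coercivity conditions for variational-hemivariational inequalities refer to a norm, although the inequalities do not. We ask what these conditions cover when the norm may be chosen. Consider a problem on $\mathbb R^n$ that has at most linear growth, is nonresonant at infinity and, up to sublinear terms, is linear and unconstrained except in $m$ variables. Suppose that $n\ge 8m+10$ and that the linear part is generic, with at least $5m+6$ positive and $2m+2$ negative squares on the remaining variables. We prove that the coercivity conditions hold for some possibly asymmetric norm if and only if the problem has degree one. If the problem is odd at infinity, a symmetric norm suffices. Examples show that indefiniteness cannot be dropped, that asymmetric norms are needed in general, and that Euclidean norms do not suffice even for odd problems.

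## 1. Introduction

Throughout, $K\subset\mathbb R^n$ is nonempty, closed, and convex, $F:K\rightrightarrows\mathbb R^n$ is upper semicontinuous with nonempty compact convex values, and $\phi:\mathbb R^n\to\mathbb R$ is convex. We are also given a bounded open set $\Omega\subset\mathbb R^N$, a linear mapping $T:\mathbb R^n\to L^p(\Omega;\mathbb R^k)$ with $1<p<\infty$, and a function $j:\Omega\times\mathbb R^k\to\mathbb R$ that is locally Lipschitz in its second variable. Write $\hat u=Tu$, and let $j^\circ$ be Clarke's directional derivative. The problem under study is

**(P)** find $u\in K$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(\omega,\hat u;\hat v-\hat u)\,d\omega\ge0,\qquad\forall v\in K. \tag{1}$$

This is the problem of Tang, Wang, and Zhang [1], with a finite convex term. Three special cases are relevant here.

*Case 1.* For $\phi=0$, it is the hemivariational inequality of Zhang and He [2].

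*Case 2.* For $T=0$, $\phi=0$, affine $F$, and $K=\mathbb R^m_+\times\mathbb R^{n-m}$, it is a mixed linear complementarity problem.

*Case 3.* If also $m=0$, it is a system of linear equations.

Hemivariational inequalities go back to Panagiotopoulos [3]. On unbounded sets, their solvability is usually derived from a coercivity condition. We recall two conditions of Tang and Huang [4], keeping the labels of [1] but allowing the norm to vary. Put $J(w)=\int_\Omega j(\omega,w(\omega))\,d\omega$ and
$$\Theta(u,v)=\max_{u^*\in F(u)}\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(\omega,\hat u;\hat v-\hat u)\,d\omega .$$
Let $\Theta_0$ be the same expression with $J^\circ(\hat u;\hat v-\hat u)$ in place of the integral.

**Definition 1.** A *gauge* is a convex, positively homogeneous function $\gamma:\mathbb R^n\to[0,\infty)$ that vanishes only at $0$. An even gauge is a norm, and a norm is *Euclidean* if it comes from some inner product. For a gauge $\gamma$, consider the following conditions.

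- $(C3)_\gamma$: there is $r>0$ such that every $u\in K$ with $\gamma(u)>r$ admits $v\in K$ with $\gamma(v)<\gamma(u)$ and $\Theta_0(u,v)\le0$.
- $(C4)_\gamma$: the same holds with $\Theta(u,v)<0$ as the last inequality.

For the standard norm, Theorems 15 and 17 of [1] show that (C3) gives a solution and that (C4) gives a nonempty bounded solution set. Their proofs apply to every gauge. Replacing the norm by a convex function is a known device; see Konnov and Dyabilkin [5]. Since (P) does not involve the norm, one may ask:

*Which problems satisfy these conditions for at least one gauge?*

The homotopy argument behind the theory of exceptional families [6, 7] gives a necessary condition: if the solution set is bounded, the problem must have degree one. The known results on the necessity of coercivity, such as those of Crouzeix [8], Daniilidis and Hadjisavvas [9], and Bianchi, Hadjisavvas, and Schaible [10], assume generalized monotonicity. Without monotonicity, the closest result we know is Ballantine's description of products of positive definite matrices [11], which settles most of Case 3. It does not apply to constraints or nonlinear terms.

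In this paper we prove that degree one is also sufficient for a class of nonlinear, set-valued, constrained problems (Theorem 10). These problems are nonresonant at infinity and have at most linear growth. Their constraints and leading nonlinear terms involve only $m$ variables. Their linear part satisfies two genericity conditions and is sufficiently indefinite on the other variables. The required numbers of positive and negative squares depend only on $m$, however complicated the nonlinearity is. Proposition 13 shows the limits of such a converse.

## 2. Preliminaries

We write $|\cdot|$ for the standard norm, $P_K$ for the projection onto $K$, and $N_K$ for the normal cone. As in [1], $j$ is measurable in $\omega$ and satisfies either
$$|j(\omega,y_1)-j(\omega,y_2)|\le l(\omega)|y_1-y_2|\quad\text{with } l\in L^{p/(p-1)}(\Omega), \tag{2}$$
or $|\xi|\le c(1+|y|^{p-1})$ for all $\xi\in\partial j(\omega,y)$. We take $j(\cdot,0)$ to be integrable. Then $\Theta_0\le\Theta$ by [12, Theorem 2.7.5], so $(C4)_\gamma$ implies $(C3)_\gamma$.

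Let $\Gamma(u)$ be the compact convex set with support function $v\mapsto\int_\Omega j^\circ(\omega,\hat u;\hat v)\,d\omega$, and put
$$G=F+\partial\phi+\Gamma,\qquad G_0=F+\partial\phi+T^*\circ\partial J\circ T\subset G .$$
By Fatou's lemma and the upper semicontinuity of Clarke's derivative, both mappings are upper semicontinuous with nonempty compact convex values. The subdifferential of the convex function $\Theta(u,\cdot)$ at $u$ is $G(u)$, and $u$ solves (P) exactly when
$$0\in G(u)+N_K(u). \tag{3}$$

When the solutions of (3) form a bounded set, $\deg(G,K)$ denotes the degree on large balls of Robinson's normal map [13]
$$\zeta\mapsto G(P_K\zeta)+\zeta-P_K\zeta .$$
Here we use the degree for upper semicontinuous mappings with compact convex values [14]. The same notation applies to other operators and sets. The degree is constant along a segment of operators whose solution sets are uniformly bounded, and $\deg(I,K)=1$.

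**Lemma 2** (Hopf's theorems; see [15, Chapter 5] and [16, Section II.4]).

(i) *Let $O\subset\mathbb R^m$ be bounded, open, and connected. If $f:\overline O\to\mathbb R^m$ is continuous, has no zero on $\partial O$, and has degree zero, then $f|_{\partial O}$ has a continuous extension to $\overline O$ without zeros.*

(ii) *Two odd continuous maps $S^{m-1}\to\mathbb R^m\setminus\{0\}$ of equal degree are homotopic through such maps.*

For a matrix $M$, put $b(u,v)=\langle Mu,v\rangle$. The notation $b(V_1,V_2)=0$ means that $b$ vanishes on $V_1\times V_2$; the order matters. The sign of the determinant of $b$ on a subspace does not depend on the basis.

**Theorem 3.** *If $\det M>0$ and $M\ne M^{\mathsf T}$, there is a symmetric positive definite $Q$ such that $M+\lambda Q$ is invertible for all $\lambda\ge0$.*

*Proof.* We use induction on $n\ge2$. For $n=2$, we may assume that
$$M=\begin{pmatrix}s_1&a\\-a&s_2\end{pmatrix},\qquad s_1\ge s_2,\quad a\ne0 .$$
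If $s_1<0$, take $Q=-\operatorname{diag}(s_1,s_2)$. Then $\det(M+\lambda Q)=(1-\lambda)^2s_1s_2+a^2>0$. If $s_1\ge0$, take $Q=\operatorname{diag}(1,\kappa)$ with $\kappa$ large. Then $\det(M+\lambda Q)\ge\det M+s_2\lambda+\kappa\lambda^2>0$.

Let $n\ge3$. Among the subspaces of a fixed dimension at least two, those on which $b$ is nonsymmetric form a dense open set.

If $b(e,e)>0$ for some $e$, we can therefore choose a line $V_1$ on which $b$ is positive, such that $b$ is nonsymmetric on $V_2=(MV_1)^\perp$. Otherwise, $-M+\varepsilon I$ is invertible for all $\varepsilon\ge0$. Then $\det(-M)>0$, so $n$ is even. In this case, choose a plane $V_1$ such that $b$ is nonsymmetric on both $V_1$ and $V_2=(MV_1)^\perp$.

In both cases $b$ has positive determinant on $V_1$. Hence $\mathbb R^n=V_1\oplus V_2$, and $b$ is block triangular because $b(V_1,V_2)=0$. Its determinant on $V_2$ is therefore positive. Each block admits a suitable positive definite form, trivially for a line and otherwise by induction. Their direct sum is the required $Q$. $\square$

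**Remark 4.** Unless $M+M^{\mathsf T}$ is negative semidefinite, Theorem 3 follows from Ballantine's work [11]. We will apply it to the variables that take no part in the nonlinear construction.

## 3. Coercivity Conditions after Renorming

Fix an orthogonal decomposition $\mathbb R^n=X\oplus L$ with $\dim X=m$. Let $\pi$ be the projection onto $X$, and let $C$ be the recession cone of $K$. We make the following assumptions.

**(A1)** $K+L=K$.

**(A2)** There are a matrix $M$ and an upper semicontinuous $H:X\rightrightarrows X$, with nonempty compact convex values and $H(sx)=sH(x)$ for $s\ge0$, such that $A(u):=Mu+H(\pi u)$ satisfies
$$\sup_{\xi\in G(u)}\operatorname{dist}(\xi,A(u))=o(|u|)\qquad\text{as }|u|\to\infty,\ u\in K .$$

**(A3)** (Nonresonance.) $0\notin A(u)+N_C(u)$ for all $u\in C\setminus\{0\}$.

For example, (A2) holds with $H=\Gamma|_X$ if $F$ is affine, $\phi$ is Lipschitz, $L\subset\ker T$, $p=2$, and $j(\omega,\cdot)$ is positively homogeneous of degree two. Put $d=\deg(A,C)$.

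**Proposition 5.** *Under (A1)–(A3), $\deg(G,K)=\deg(G_0,K)=d$. If $(C3)_\gamma$ holds for some gauge $\gamma$, then $d=1$.*

*Proof.* Let $\mathcal N$ be the normal map of $G$ or $G_0$ on $K$, and let $\mathcal N_0$ be that of $A$ on $C$. Put $\mathcal N_s(\zeta)=s\mathcal N(\zeta/s)$ for $s>0$.

As $s\to0$, we have $sP_K(\zeta/s)=P_{sK}\zeta\to P_C\zeta$ uniformly on bounded sets. Let $s_i\to0$, and let unit vectors $\zeta_i$ converge to $\zeta$. By (A2), any sequence chosen from $\mathcal N_{s_i}(\zeta_i)$ or from $\mathcal N_0(\zeta_i)$ is bounded and has its cluster points in $\mathcal N_0(\zeta)$. This set is convex and, by (A3), omits $0$. Thus, for all small $s$, the segment from $\mathcal N_s$ to $\mathcal N_0$ has no zero on the unit sphere. The zeros of $\mathcal N$ are therefore bounded, and its degree is $d$.

Now assume $(C3)_\gamma$ and put $\psi=\gamma^2/2$. If $\gamma(u)>r$, the corresponding point $v$ satisfies
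$$\langle\xi,v-u\rangle\le0\quad(\xi\in G_0(u)),\qquad\langle\eta,v-u\rangle<0\quad(\eta\in\partial\psi(u)).$$
Hence the solution sets for $(1-s)G_0+s\partial\psi$, $0\le s\le1$, are uniformly bounded. The same holds along the segment from $\partial\psi$ to $I$, as one sees by testing with a fixed point of $K$. Consequently $d=\deg(I,K)=1$. $\square$

**Proposition 6.** *Assume (A2). Let $\gamma$ be a gauge and $\psi=\gamma^2/2$. If*
$$0\notin A(u)+\lambda\partial\psi(u)+N_C(u)\qquad\text{for all }u\in C\setminus\{0\},\ \lambda\ge0, \tag{4}$$
*then $(C4)_\gamma$ holds.*

*Proof.* Otherwise there are $u_i\in K$, with $r_i=\gamma(u_i)\to\infty$, such that $\Theta(u_i,\cdot)\ge0$ on $K\cap\{\gamma<r_i\}$. For large $i$, this inequality extends by continuity to $K\cap\{\gamma\le r_i\}$. Thus $u_i$ minimizes $\Theta(u_i,\cdot)$ on that set, and some $\xi_i\in G(u_i)$ satisfies $\langle\xi_i,v-u_i\rangle\ge0$ there.

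Along a subsequence, $u_i/r_i\to u\in C$ with $\gamma(u)=1$, and $\xi_i/r_i\to\xi\in A(u)$. Fix $u_0\in K$. For $v\in C$ with $\gamma(v)<1$, testing with $u_0+r_iv$ gives $\langle\xi,v-u\rangle\ge0$ in the limit. Hence $u$ minimizes $\langle\xi,\cdot\rangle$ on $C\cap\{\psi\le1/2\}$. The origin is a Slater point, so the multiplier rule contradicts (4). $\square$

**Corollary 7.** *Let $K=\mathbb R^n$, $\phi=0$, $j=0$, and $F(u)=Mu$ with $M$ invertible. Then $(C3)_\gamma$ holds for some gauge if and only if $M$ is either symmetric positive definite or nonsymmetric with $\det M>0$. In these cases $(C4)_\gamma$ holds for a Euclidean norm.*

*Proof.* Sufficiency follows from Proposition 6, using Theorem 3 in the nonsymmetric case and the standard norm in the symmetric case. Proposition 5 shows that $\det M>0$ is necessary.

Suppose that $M$ is symmetric with a negative eigenvalue. For any $r>0$, a minimizer $u$ of $\langle Mu,u\rangle$ on $\{\gamma\le r\}$ has $\gamma(u)=r$ and $Mu\ne0$. Hence $\langle Mu,v-u\rangle>0$ whenever $\gamma(v)<r$, and $(C3)_\gamma$ fails. $\square$

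For the nonlinear problem, we first eliminate the free variables. Suppose that $M_L=P_LM|_L$ is invertible. Then
$$E=\{u\in\mathbb R^n: Mu\in X\}$$
is a complement of $L$, and $b(E,L)=0$. Let $\iota:X\to E$ be the inverse of $\pi|_E$, and put
$$D=C\cap X,\qquad h(x)=M\iota x+H(x)\subset X .$$
We have $C=D+L$. Normal cones to $D$ will be taken in $X$. Condition (A3) becomes
$$0\notin h(x)+N_D(x)\qquad\text{for }x\in D\setminus\{0\}, \tag{5}$$
and
$$d=\operatorname{sgn}(\det M_L)\,\deg(h,D). \tag{6}$$

To verify (6), compose the normal map of $A$ with the homeomorphism $\zeta+l\mapsto\zeta+l+(\iota-I)P_D\zeta$, where $\zeta\in X$ and $l\in L$. This homeomorphism is isotopic to the identity. The composition is $h(P_D\zeta)+\zeta-P_D\zeta+Ml$, whose $L$-component is $M_Ll$. We can remove the term $\pi Ml$ by a homotopy and apply the product formula.

**Lemma 8.** *Assume (5) and $\deg(h,D)=1$. Consider the continuous positively homogeneous maps $g:X\to X$, with the topology of uniform convergence on the unit sphere. Define*
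$$\mathcal U=\{g:\ 0\notin h(x)+g(x)+N_D(x)\text{ for all }x\in D\setminus\{0\}\},$$
$$\mathcal U_+=\{g:\ \langle\xi+g(x),x\rangle>0\text{ for all }x\in D\setminus\{0\},\ \xi\in h(x)\}.$$
*Then $\mathcal U$ is open, $\mathcal U_+$ is a convex subset of $\mathcal U$, and a path in $\mathcal U$ joins $0$ to $\mathcal U_+$. If $D=-D$ and $h$ is odd, the path can be chosen to consist of odd maps.*

*Proof.* Openness follows from the compactness of $\Sigma=\{x\in D:|x|=1\}$, the upper semicontinuity of $h$, and the closed graph of $N_D$. The set $\mathcal U_+$ is clearly convex. It lies in $\mathcal U$ because $N_D(x)\perp x$.

It suffices to construct the path on $\Sigma$, since we can then extend homogeneously and compose with $P_D$. The case $D=\{0\}$ is trivial. Projecting $h$ onto the span of $D$ changes neither (5) nor the degree, so we assume that $\operatorname{int}D\ne\emptyset$.

By (5) and separation, each $x\in\Sigma$ admits $v_x\in\operatorname{int}D$ with $\langle\xi,x-v_x\rangle>0$ for all $\xi\in h(x)$. The same $v_x$ works near $x$. A partition of unity gives a continuous $v:\Sigma\to\operatorname{int}D$ such that $f_0(x)=x-v(x)$ satisfies
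$$\langle\xi,f_0(x)\rangle>0,\qquad\langle\nu,f_0(x)\rangle\ge0\qquad(\xi\in h(x),\ \nu\in N_D(x)). \tag{7}$$
In the odd case, replace $v$ by its odd part. Extend $v$ and $f_0$ homogeneously to $D$. By (7), the segment from $h$ to $f_0$ has no nonzero solutions. Hence the normal map $\zeta-v(P_D\zeta)$ of $f_0$ has degree one.

We claim that there is a homotopy $f_s:\Sigma\to X\setminus\{0\}$, $0\le s\le1$, starting at $f_0$, such that
$$\langle\nu,f_s(x)\rangle\ge0\quad(\nu\in N_D(x)),\qquad\langle f_1(x),x\rangle>0. \tag{8}$$
In the odd case $D=X$, and Lemma 2(ii) gives an odd homotopy to the identity. If $D$ is a line, degree one means that $\langle f_0(x),x\rangle>0$, and we take $f_s=f_0$.

In the remaining cases, $O=\{x\in\operatorname{int}D:1<|x|<2\}$ is connected. Fix $e\in\operatorname{int}D$ with $|e|<1$, and define $\tilde v:D\to D$ by
$$\tilde v(x)=\begin{cases}v(x),&|x|\le1,\\(2-|x|)\,v(x/|x|)+(|x|-1)e,&1\le|x|\le2,\\ e,&|x|\ge2.\end{cases}$$
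The map $\zeta-\tilde v(P_D\zeta)$ is a bounded perturbation of the identity, so its total degree is one. Its zero at the origin has index one, and all its other zeros lie in $O$. Its degree on $O$ is therefore zero. Lemma 2(i) gives a nowhere vanishing $\tilde f$ on $\overline O$ that equals $x-\tilde v(x)$ on $\partial O$.

Put $f_s(x)=\tilde f((1+s)x)$. The first condition in (8) is trivial on $\operatorname{int}D$, and it holds on $\partial D$ because $\tilde v$ takes values in $D$. The second holds because $f_1(x)=2x-e$. This proves the claim.

For large $\rho$, (8) gives $\langle\xi+\rho f_s(x)+\nu,f_s(x)\rangle>0$ for all $s$, all $x\in\Sigma$, and all $\xi\in h(x)$, $\nu\in N_D(x)$. Thus $\rho f_s\in\mathcal U$, and also $\rho f_1\in\mathcal U_+$. By (7), the segment from $0$ to $\rho f_0$ lies in $\mathcal U$. $\square$

The path in Lemma 8 need not consist of gradients or of monotone maps. To realize it by a single convex function, we impose the following conditions on the linear part.

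**(M1)** $M_L$ is invertible, and $\operatorname{rank}(M_L-M_L^{\mathsf T})\ge6m+10$.

**(M2)** No $u\ne0$ satisfies both $Mu\in X$ and $M^{\mathsf T}u\in X$.

**(M3)** $M_L+M_L^{\mathsf T}$ has at least $5m+6$ positive and at least $2m+2$ negative eigenvalues.

If $m\ge1$ and $n\ge8m+10$, then (M3) defines a nonempty open set of matrices, while (M1) and (M2) hold outside a proper algebraic set. For (M2), it suffices to note that it holds for $I+B$ whenever $B$ vanishes on $X$ and maps $L$ onto $X$.

**Lemma 9.** *Let $m\ge1$, and assume (M1)–(M3). After replacing $L$ by a suitable hyperplane of $L$ if $\det M_L<0$, and changing $X$, $m$, and $E$ accordingly, we have $\det M_L>0$ and*
$$L=W\oplus V,\qquad W=Y\oplus U\oplus Z,\qquad\dim Y=\dim U=\dim Z=m,$$
*with the following properties:*

(a) $b(Y,Y)=b(Y,U)=b(U,Y)=b(U,Z)=b(W,V)=0$;

(b) *$b$ is a nondegenerate pairing on $Y\times E$ and on $Y\times Z$;*

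(c) *$b(w,w)\ge0$ on $W$, with equality only for $w\in Y$;*

(d) *$b$ is nonsymmetric and has positive determinant on $V$.*

*Proof.* Let $M_s$ and $M_a$ be the symmetric and skew parts of $M_L$. Let $n_+$ and $n_-$ count the positive and negative eigenvalues of $M_s$. Put $R=P_LM^{\mathsf T}E$. Condition (M2) says that $P_LM^{\mathsf T}$ is injective on $E$, so $\dim R=m$.

*Step 1: an independence property.* Let $L_0,R_0\subset L$ be subspaces, and put $c=\operatorname{codim}_LL_0+\dim R_0$. Suppose that $c+2\le n_+$ and $c<\operatorname{rank}M_a$. We claim that $M_sy$ and $M_ay$ are linearly independent modulo $R_0$ for some $y\in L_0$.

Suppose not. The induced map $M_s:L_0\to L/R_0$ has rank at least two, and $M_ay\equiv\kappa(y)M_sy$ off its kernel. Comparing $y$, $y'$, and $y+y'$ when $y,y'$ have independent images shows that $\kappa$ is constant. Hence $\operatorname{rank}(M_a-\kappa M_s)\le c$. This is impossible for $\kappa=0$. It is also impossible for $\kappa\ne0$, since $M_a-\kappa M_s$ is then injective on the positive spectral subspace of $M_s$.

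*Step 2: the sign of the determinant.* Suppose that $\det M_L<0$. By Step 1, the vectors $w_0\in L$ for which $M_sw_0$ and $M_aw_0$ are independent modulo $R$ form the complement of a proper algebraic set. Choose one with $b(w_0,w_0)<0$, and put
$$L'=\{v\in L:b(w_0,v)=0\}.$$
By block triangularity, $b$ has positive determinant on $L'$. The corresponding complement is $E'=E\oplus\mathbb Rw_0$.

If $u=e+\alpha w_0\in E'$ satisfies $b(L',u)=0$, then, for some $\alpha'$,
$$P_LM^{\mathsf T}e+\alpha(M_s-M_a)w_0=\alpha'(M_s+M_a)w_0 .$$
Independence gives $\alpha=\alpha'=0$, and then $e=0$. Thus (M2) holds for $L'$, and we replace $L$ by $L'$.

This replacement increases $m$ by one, lowers each of $n_\pm$ by at most one, and lowers $\operatorname{rank}M_a$ by at most two. Whether or not it was needed, we now have (M2) and
$$\det M_L>0,\qquad n_+\ge5m,\qquad n_-\ge2m-1,\qquad\operatorname{rank}M_a>6m. \tag{9}$$

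*Step 3: the space $Y$.* We construct $y_1,\dots,y_m\in L$ inductively. At stage $i$, we require that $b$ vanish on the span of $y_1,\dots,y_i$, that $P_Ry_1,\dots,P_Ry_i$ be independent, and that the $2i$ vectors $M_sy_l,M_ay_l$ be independent modulo $R$. Let $R_i$ be the span of these $2i$ vectors, and put $L_i=L\cap R_i^\perp$.

Suppose that $0\le i<m$. By (9), the quadratic form $q(y)=b(y,y)$ on $L_i$ is indefinite and has rank at least five. It is therefore irreducible, and it divides every polynomial that vanishes on its real zero set. To see the last assertion, write $q=\xi_1\xi_2+q'(\xi_3,\dots)$ in suitable coordinates and substitute $\xi_1=-q'/\xi_2$.

Choose $r\in R\setminus\{0\}$ orthogonal to $y_1,\dots,y_i$. Since $r\notin R_i$, the linear form $\langle r,\cdot\rangle$ is nonzero on $L_i$. Next apply Step 1 to $L_i$ and $R+R_i$, for which $c\le5m-4$. It gives linear functionals $f_1,f_2$, vanishing on $R+R_i$, such that
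$$\Delta(y)=f_1(M_sy)f_2(M_ay)-f_2(M_sy)f_1(M_ay)$$
is a nonzero quadratic form on $L_i$. Its rank is at most four, so $q$ does not divide $\langle r,\cdot\rangle\Delta$. Hence there is $y_{i+1}\in L_i$ with
$$q(y_{i+1})=0,\qquad\langle r,y_{i+1}\rangle\,\Delta(y_{i+1})\ne0 .$$
All three requirements are preserved.

Let $Y=\operatorname{span}(y_1,\dots,y_m)$. Since $b(y,e)=\langle y,P_LM^{\mathsf T}e\rangle$ and $P_R|_Y$ is injective, the pairing on $Y\times E$ is nondegenerate.

*Step 4: the remaining spaces.* Choose $z_1,\dots,z_m\in L$ with
$$\langle M_sy_i,z_l\rangle=0,\qquad\langle M_ay_i,z_l\rangle=\delta_{il}.$$
The subspace of $L_m$ orthogonal to all $M_sz_l$ has codimension at most $3m$ in $L$. By (9), it contains vectors $t_1,\dots,t_{2m}$ with $\langle M_st_i,t_l\rangle=\delta_{il}$. Put
$$U=\operatorname{span}(t_1,\dots,t_m),\qquad Z_0=\operatorname{span}\{z_l+\kappa t_{m+l}:1\le l\le m\}.$$
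For large $\kappa$, the form of $M_s$ is positive definite on the $2m$-dimensional space $U\oplus Z_0$. Then $Z=\{z\in U\oplus Z_0:b(U,z)=0\}$ is a complement of $U$ in that space.

We have $b(Y,U)=b(U,Y)=0$ and $b(y_i,z_l+\kappa t_{m+l})=\delta_{il}$, so the pairing on $Y\times Z$ is nondegenerate. Moreover, $Y$ is $M_s$-orthogonal to $W=Y+U+Z$. Hence this sum is direct, and (c) holds.

By (b) and (c), the form $b+\varepsilon\langle\cdot,\cdot\rangle$ is nondegenerate on $W$ for every $\varepsilon\ge0$. Thus $b$ has positive determinant on $W$. The space $V=\{v\in L:b(W,v)=0\}$ is a complement of $W$, and $b$ has positive determinant on it by block triangularity. Finally, $V$ has codimension $3m$ in $L$, so the skew part of $b$ on $V$ has rank at least $\operatorname{rank}M_a-6m>0$. $\square$

**Theorem 10.** *Let $m\ge1$, and assume (A1)–(A3) and (M1)–(M3). The following are equivalent:*

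(i) *$(C4)_\gamma$ holds for some gauge $\gamma$;*

(ii) *$(C3)_\gamma$ holds for some gauge $\gamma$;*

(iii) *$\deg(G,K)=1$.*

*When these conditions hold, the gauge in (i) can be chosen to depend only on $M$, $H$, and $C$. If also $C=-C$ and $H$ is odd, it can be chosen to be a norm.*

*Proof.* We already know that (i) implies (ii), and Proposition 5 shows that (ii) implies (iii).

Assume (iii), and apply Lemma 9. If $L$ is replaced by a hyperplane, extend $H$ to the enlarged space $X$ by composing it with the old projection. This does not change $A$ or $C$, and it preserves (A1)–(A3) and oddness. By (6), $\deg(h,D)=1$.

We use the coordinates
$$u=\iota x+t+y+z+v,\qquad(x,t,y,z,v)\in X\times U\times Y\times Z\times V,$$
and construct a function $\psi$ satisfying (4). The component $t$ will record the multiplier. The component $y$ will be determined by the slope of $\psi$ in the directions of $Z$, which we can prescribe along $z=0$ without losing convexity. The pairing on $Y\times E$ then transfers this slope to the equation for $x$.

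*Step 1: the perturbation to be realized.* Define $B:U\to U$ and $\Lambda:W\to X$ by
$$\langle Bt,t'\rangle=b(t,t'),\qquad\langle\Lambda w,x'\rangle=b(w,\iota x').$$
By Lemma 9, $B$ has positive definite symmetric part, and $\Lambda|_Y$ is invertible. Fix a linear isomorphism $\sigma:X\to U$. For $\lambda\ge0$, put
$$\tau_\lambda=\lambda(B+\lambda I)^{-1}\sigma,\qquad\ell_\lambda=\lambda I+(\Lambda+\sigma^{\mathsf T}B)\tau_\lambda .$$
Then
$$B\tau_\lambda x+\lambda(\tau_\lambda x-\sigma x)=0, \tag{10}$$
and $\tau_\lambda$ extends continuously to $[0,\infty]$ with $\tau_\infty=\sigma$.

We have $\ell_0=0$, and $\ell_\lambda-\lambda I$ is bounded. Hence there are $0<\lambda_0<\lambda_1$ such that $\ell_\lambda\in\mathcal U$ for $\lambda\le\lambda_0$ and $\ell_\lambda\in\mathcal U_+$ for $\lambda\ge\lambda_1$. Lemma 8 gives a continuous family $g_\lambda\in\mathcal U$, $\lambda\ge0$, that equals $\ell_\lambda$ outside $(\lambda_0,\lambda_1)$. Define $y_\lambda(x)\in Y$ by
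$$\Lambda y_\lambda(x)=g_\lambda(x)-\ell_\lambda x. \tag{11}$$
This map is continuous, is positively homogeneous in $x$, and vanishes for $\lambda\notin(\lambda_0,\lambda_1)$. In particular, $|y_\lambda(x)|\le c_1|x|$ for a constant $c_1$.

*Step 2: the gauge.* For $x\ne0$, the map $\lambda\mapsto\tau_\lambda x$ is injective on $[0,\infty]$. Indeed, by (10), a value attained twice would equal $\sigma x$ and lie in the kernel of $B$. Therefore $(x,\lambda)\mapsto(x,\tau_\lambda x)$ embeds $\{|x|=1\}\times[0,\infty]$ in $X\times U$.

On the cone generated by its image, define a $Z$-valued map $\beta$ by
$$\lambda\langle\beta(x,\tau_\lambda x),z'\rangle=-b(y_\lambda(x),z')\qquad(z'\in Z), \tag{12}$$
with $\beta=0$ for $\lambda=0$ and $\lambda=\infty$. This map is continuous and positively homogeneous. By Tietze's theorem on the unit sphere, it extends to a map $\beta:X\times U\to Z$ with the same properties.

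Write $a=(x,t)$, and put
$$\Psi_0(a)=\tfrac12|x|^2+\tfrac12|t-\sigma x|^2,$$
$$\Psi(a,z)=\max_{a'\in X\times U}\bigl\{\Psi_0(a)-\Psi_0(a-a')+\langle\beta(a'),z\rangle\bigr\}+\tfrac12|z|^2 .$$
The maximum is attained because $\beta$ grows at most linearly. The expression in braces is affine in $(a,z)$, so $\Psi$ is convex. This is the usual envelope of prescribed tangent planes; compare [17].

The function $\Psi$ is positively homogeneous of degree two. It satisfies $\Psi(a,0)=\Psi_0(a)$, and taking $a'=0$ gives $\Psi(a,z)\ge|z|^2/2$. Thus it is positive away from the origin.

For fixed $a$, the maximizers tend to $a$ as $z\to0$. Hence
$$\Psi(a,z)=\Psi_0(a)+\langle\beta(a),z\rangle+o(|z|).$$
By convexity, $\Psi$ is differentiable at $(a,0)$, with
$$\nabla\Psi(a,0)=(\nabla\Psi_0(a),\beta(a)). \tag{13}$$

Choose $\varepsilon>0$ so small that
$$\tfrac\varepsilon2|y|^2\ge\Psi(x,t,z)\quad\Longrightarrow\quad|y|\ge c_1|x|. \tag{14}$$
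By Lemma 9(d) and Theorem 3, there is an inner product $Q$ on $V$ such that $b+\lambda Q$ is nondegenerate on $V$ for all $\lambda\ge0$. Define
$$\psi(u)=\max\bigl\{\Psi(x,t,z),\tfrac\varepsilon2|y|^2\bigr\}+\tfrac12Q(v,v),\qquad\gamma=\sqrt{2\psi}.$$
The function $\gamma$ is positively homogeneous, is positive away from $0$, and has convex sublevel sets. It is therefore a gauge.

In the odd case, take every $g_\lambda$ odd and replace the extension $\beta$ by its odd part. Then $\Psi$ and $\psi$ are even, and $\gamma$ is a norm.

*Step 3: verification of (4).* Suppose that $u\in C$, $\lambda\ge0$, and
$$0\in A(u)+\lambda\partial\psi(u)+N_C(u). \tag{15}$$
The sets $H(x)$ and $N_C(u)=N_D(x)$ are orthogonal to $L$. Also, $b(E\oplus W,V)=0$. Testing (15) on $V$ gives $b(v,\cdot)+\lambda Q(v,\cdot)=0$ there, so $v=0$.

Put $w=t+y+z$. By the subdifferential formula for a maximum, the element of $\lambda\partial\psi(u)$ occurring in (15) is the functional
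$$u'\mapsto\alpha\langle\eta,(x',t',z')\rangle+\mu\langle y,y'\rangle,\qquad\eta\in\partial\Psi(x,t,z),\quad\alpha,\mu\ge0 .$$
Here $\mu>0$ only if the hypothesis of (14) holds. Testing on $W$ gives
$$b(w,w')+\alpha\langle\eta,(0,t',z')\rangle+\mu\langle y,y'\rangle=0\qquad(w'\in W). \tag{16}$$

Now put $t_*=\tau_\alpha x$, $y_*=y_\alpha(x)$, $w_*=t_*+y_*$, and $\eta_*=\nabla\Psi(x,t_*,0)$. Then
$$b(w_*,w')+\alpha\langle\eta_*,(0,t',z')\rangle=0\qquad(w'\in W). \tag{17}$$
Indeed, in view of Lemma 9(a) and (13), this identity is trivial for $w'\in Y$, is (10) for $w'\in U$, and is (12) for $w'\in Z$.

Subtract (17) from (16), and take $w'=w-w_*$. We obtain
$$b(w-w_*,w-w_*)+\alpha\langle\eta-\eta_*,(0,t-t_*,z)\rangle+\mu\langle y,y-y_*\rangle=0 .$$
The first term is nonnegative by Lemma 9(c). The second is nonnegative because $\partial\Psi$ is monotone. The third is nonnegative because $\mu>0$ implies $|y|\ge|y_*|$, by (14). Hence all three vanish.

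Lemma 9(c) now gives $t=t_*$ and $z=0$, so $\eta=\eta_*$ by (13). Comparing (16) and (17) on $Z$ gives $b(y-y_*,Z)=0$. Thus $y=y_*$ by Lemma 9(b).

Finally, test (15) on the vectors $\iota x'$. By (10), $\alpha\nabla_x\Psi_0(x,t_*)=\alpha x+\sigma^{\mathsf T}Bt_*$. Using (11), we obtain
$$0\in h(x)+\Lambda(t_*+y_*)+\alpha x+\sigma^{\mathsf T}Bt_*+N_D(x)=h(x)+g_\alpha(x)+N_D(x).$$
Since $g_\alpha\in\mathcal U$, we have $x=0$. Then $t_*=y_*=0$, and so $u=0$. This proves (4), and Proposition 6 gives (i). $\square$

**Corollary 11.** *Let $m\ge1$ and $K+L=K$. Suppose that $M$ satisfies (M1)–(M3) and that $0\notin Mu+N_C(u)$ for $u\in C\setminus\{0\}$. Consider all problems (P) in which $F(u)-Mu$ is uniformly bounded, $\phi$ is Lipschitz, and $j$ satisfies (2).*

*If $\deg(M,C)=1$, one gauge gives $(C4)_\gamma$ for all of these problems. Otherwise, none of them satisfies $(C3)_\gamma$ for any gauge.*

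*Proof.* Apply Theorem 10 and Proposition 5 with $H=0$. $\square$

**Remark 12.** Theorem 10 relates to earlier work in the following ways.

(i) For the class considered, it identifies exactly the problems covered by Theorems 15 and 17 of [1] after renorming. Existence for these problems already follows from degree theory. The new assertion is that degree one implies the coercivity condition.

(ii) Unlike the converse results in [8–10], it assumes no generalized monotonicity.

(iii) It carries the matrix phenomenon of [11] over to constraints and set-valued nonlinear terms. Part (iii) of the next proposition shows that quadratic forms cannot achieve this.

**Proposition 13.** *Let $K=\mathbb R^n$, $\phi=0$, $j=0$, and $m=2$, and let $M$ be any matrix with $\det M_L>0$. Each of the following occurs for some $F=M+H\circ\pi$ that satisfies (A1)–(A3) and has degree one.*

(i) *$F$ is continuous and single-valued, and $(C3)_\gamma$ fails for every norm.*

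(ii) *Provided that $M_L+M_L^{\mathsf T}$ is positive definite, $F$ is continuous and single-valued, and $(C3)_\gamma$ fails for every gauge.*

(iii) *$F$ is odd, and $(C3)_\gamma$ fails for every Euclidean norm.*

*Proof.* We can prescribe $h$ by taking $H=h-M\iota$. Identify $X$ with $\mathbb C$, and define positively homogeneous maps by $h_0(x)=x$ and
$$h_1(e^{i\theta})=\begin{cases}e^{5i\theta},&0\le\theta\le\pi/2,\\ e^{-3i\theta},&\pi/2\le\theta\le\pi,\\ e^{i\theta},&\pi\le\theta\le2\pi.\end{cases}$$
Let $h_2$ equal $h_1$ on the first quadrant and $h_0$ elsewhere. For $\rho>0$, let $F_l$ be the operator corresponding to $h=\rho h_l$. By (6), $F_1$ has degree one and $F_2$ has degree two. We have $F_2(u)=F_1(u)$ unless the $X$-component of $u$ lies in the open second quadrant. In that case,
$$F_2(u)=F_0(u)=-F_1(-u).$$

(i) If $F_1$ satisfies $(C3)_\gamma$ for an even $\gamma$, so does $u\mapsto-F_1(-u)$. The condition is checked point by point, so $F_2$ satisfies it too. This contradicts Proposition 5.

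(ii) For large $\rho$, the linear map $F_0$ has positive definite symmetric part. It then satisfies $(C3)_\gamma$ for every gauge, with $v=0$. If $F_1$ satisfied the condition, so would $F_2$, which is again impossible.

(iii) Let $e_1,e_2$ be an orthonormal basis of $X$. Choose an odd continuous map $f:S^1\to S^1$ of degree one that maps each arc $\{x\in S^1:|x-e_i|\le1/10\}$ onto $S^1$. It suffices to insert a full turn and its reverse in each of these arcs and in their antipodes. Extend $f$ homogeneously, and put
$$h(x)=\{\xi\in X:|\xi-f(x)|\le|x|/2\}.$$
This map is odd, satisfies (5), and has degree one.

Let $\gamma(u)^2=\langle Qu,u\rangle$ with $Q$ symmetric positive definite. Let $\ell(\lambda)$ be the Schur complement of the $L$-block in $M+\lambda Q$, minus its value $M\iota$ at $\lambda=0$. This rational matrix function vanishes at $0$ and is unbounded as $\lambda\to\infty$. Hence there is $\lambda>0$ at which the $L$-block is invertible and
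$$9/10<\max_i|\ell(\lambda)e_i|<11/10 .$$
In particular, $\|\ell(\lambda)\|<2$. For a maximizing index $i$, choose $x$ in the $i$th arc with $f(x)=-\ell(\lambda)e_i/|\ell(\lambda)e_i|$. Then $|f(x)+\ell(\lambda)x|<3/10$, so $0\in h(x)+\ell(\lambda)x$.

Consequently $-\lambda Qu\in F(u)$ for some $u\ne0$. Since $\langle-\lambda Qu,v-u\rangle>0$ whenever $\gamma(v)<\gamma(u)$, condition $(C3)_\gamma$ fails along the ray through $u$. $\square$

**Remark 14.** Parts (i) and (iii) apply to matrices satisfying (M1)–(M3). Thus Theorem 10 needs asymmetric gauges in general, and it needs non-Euclidean norms even in the odd case. Part (ii) shows that the negative eigenvalues in (M3) cannot be dispensed with, and Corollary 7 shows the same for nonsymmetry. We do not claim that the constants in (M1) and (M3) are optimal. We also leave open the exact criterion for symmetric norms when the problem is not odd at infinity.

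## References

[1] G.-J. Tang, Z.-B. Wang, and H.-L. Zhang, "On a class of variational-hemivariational inequalities involving upper semicontinuous set-valued m appings," *Abstract and Applied Analysis*, vol. 2014, 2014.

[2] Y. Zhang and Y. He, "The hemivariational inequalities for an upper semicontinuous set-valued mapping," *Journal of Optimization Theory and Applications*, vol. 156, pp. 716–725, 2013.

[3] P. D. Panagiotopoulos, *Hemivariational Inequalities: Applications in Mechanics and Engineering*, Springer, 1993.

[4] G.-J. Tang and N.-J. Huang, "Existence theorems of the variational-hemivariational inequalities," *Journal of Global Optimization*, vol. 56, pp. 605–622, 2013.

[5] I. V. Konnov and D. A. Dyabilkin, "Nonmonotone equilibrium problems: coercivity conditions and weak regularization," *Journal of Global Optimization*, vol. 49, pp. 575–587, 2011.

[6] G. Isac and M. G. Cojocaru, "Functions without exceptional family of elements and the solvability of variational inequalities on unbounded sets," *Topological Methods in Nonlinear Analysis*, vol. 20, pp. 375–391, 2002.

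[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[8] J.-P. Crouzeix, "Pseudomonotone variational inequality problems: existence of solutions," *Mathematical Programming*, vol. 78, pp. 305–314, 1997.

[9] A. Daniilidis and N. Hadjisavvas, "Coercivity conditions and variational inequalities," *Mathematical Programming*, vol. 86, pp. 433–438, 1999.

[10] M. Bianchi, N. Hadjisavvas, and S. Schaible, "Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 122, pp. 1–17, 2004.

[11] C. S. Ballantine, "Products of positive definite matrices. III," *Journal of Algebra*, vol. 10, pp. 174–182, 1968.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[13] S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research*, vol. 17, pp. 691–714, 1992.

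[14] A. Cellina and A. Lasota, "A new approach to the definition of topological degree for multi-valued mappings," *Atti della Accademia Nazionale dei Lincei, Rendiconti*, vol. 47, pp. 434–440, 1969.

[15] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[16] T. tom Dieck, *Transformation Groups*, de Gruyter, 1987.

[17] D. Azagra and C. Mudarra, "Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$," *Proceedings of the London Mathematical Society*, vol. 114, pp. 133–158, 2017.
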